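\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\def \E {\mathbf{E}}
\def \P {\mathbf{P}}
\def \R {\mathbb{R}}
\def \X {\mathcal{X}}
\def \Pol {\mathcal{P}}
\def \btheta {\boldsymbol{\theta}}
\def \bPsi {\boldsymbol{\Psi}}
\def \bxi {\boldsymbol{\xi}}
\def \one {\mathbf{1}}
\def \tilde {\widetilde}
\def \eps {\varepsilon}
\def \Var {\mathrm{Var}\,}
\def \Tr {\mathrm{Tr}\,}
\def \dist {\mathrm{dist}}

\numberwithin{equation}{section}

\begin{document}

\title{Critical dimensions for local log-density estimation on a cube.
Wilks theorem and selection of the degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how many parameters Loader's local likelihood can carry before
the chi-square approximation breaks down. The kernel is the indicator of a
cube of fixed dimension \(d\), the model consists of all polynomials up to a
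given degree and has \(p\) parameters, and \(N\) is the effective sample size.
We assume that the density is constant up to a bounded factor in the window,
that the bias is negligible, and that \(p\le N^{1-\eps}\).

For \(p\to\infty\), Wilks theorem for the full parameter holds if and only if
\(p=o(N^{(2d+2)/(3d+4)})\). The exponent is below the classical \(2/3\) because
narrow peaks near the corners add a term of exact order \((p^2/N)^{1+1/d}\) to
the log-likelihood ratio once \(p\ge N^{1/2+\eps}\). The critical exponent is
\(1/2\) for Fisher theorem, and \((d+1)/(d+2)\) for the largest model offered
to Akaike's criterion when the true degree is fixed. A kernel which
downweights a thin boundary layer extends Wilks theorem to
\(p\le N^{2/3-\eps}\). For \(d=1\) and an asymptotically flat density we also
find the exact constant and the limit law at the threshold.
\end{abstract}

\section{Introduction}

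Anyone who fits a polynomial to the log-density in a window, as proposed by
Loader \cite{Loader}, has to decide how high its degree may be. Likelihood
confidence sets and information criteria both rely on twice the log-likelihood
ratio being close to \(\chi^2_p\), where \(p\) is the number of parameters. The
largest \(p\) for which this is true, as a function of the effective sample
size \(N\), is called the \textit{critical dimension}
\cite{AndresenSpokoiny}.

Dovgal \cite{Dovgal} proved finite-sample concentration, Fisher and Wilks
theorems for Loader's procedure by the method of Spokoiny \cite{Spokoiny}. For
polynomials on an interval his remainders are small only if at least
\(p^4\ll N\). Barron and Sheu \cite{BarronSheu} obtained rates of convergence
for log-polynomial densities when \(p^3\ll N\). For exponential families with
bounded standardized moments, Portnoy \cite{Portnoy} proved Wilks theorem when
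\(p=o(N^{2/3})\), and this condition is now known to be sharp for logistic
regression with Gaussian design at the null \cite{Chardon,Naumov}. Polynomials
do not have bounded standardized moments. As shown in \cite{Dovgal}, the sum of
squares of an orthonormal basis reaches \(p^2/2\) at the ends of the interval,
and that paper raises the possibility of suppressing this growth by a kernel.

We show that the boundary changes the critical dimension, and we compute it
for the cube in every fixed dimension \(d\). Under the conditions of section
\ref{section:constants} (bounded oscillation, negligible bias,
\(p\le N^{1-\eps}\)), the indicator kernel has three different thresholds.

\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
statement & threshold for \(p\) & precision\\
\hline
concentration, Fisher theorem & \(N^{1/2}\) & sharp exponent\\
Wilks theorem & \(N^{(2d+2)/(3d+4)}\) & if and only if\\
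AIC, fixed true degree & \(N^{(d+1)/(d+2)}\) & up to constants\\
\hline
\end{tabular}
\end{center}

For exponents strictly between the first two, the estimator is exponentially
far from the target in the information metric, and yet the chi-square
approximation is correct. A quadratic expansion of the likelihood around the
target therefore cannot prove the result. We use convex duality where the
sample is dense, and estimate the peaks of the fitted density where it is
sparse. The same proof shows that the indicator is not the best kernel for
Wilks theorem: a kernel with two levels reaches every exponent below \(2/3\).

The source of the peaks is known in approximation theory. A polynomial of
degree \(m\), bounded at \(N\) equally spaced points, can be as large as
\(\exp(cm^2/N)\). This is due to Coppersmith and Rivlin \cite{CR}, and
Rakhmanov \cite{Rakhmanov} found the exact profile of the growth. Other
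deterministic points are treated in \cite{APS}, and lower bounds for random
points of an interval are in \cite{XuZhang}. Here we need matching bounds for
random points of a cube, together with a way to convert growth into
likelihood. Our use of Christoffel functions follows the analysis of least
squares in \cite{CDL}.

All results concern the whole vector of coefficients. We make no claim about
inference for the single value \(f(x_0)\), about smooth kernels, or about the
bootstrap.

\subsection{Key objects and estimation procedure}
\label{section:objects}

Let \(X_1,\ldots,X_n\in\R^d\) be independent with density \(f\). Fix a point
\(x_0\) and a bandwidth \(h\), and put \(T_i=(X_i-x_0)/h\),
\(\X=[-1,1]^d\). Let \(\bPsi\) be a basis of the space \(\Pol_m\) of
polynomials of total degree at most \(m\ge1\), so that \(p=\binom{m+d}{d}\).
For a kernel \(K\) supported on \(\X\), the estimator \(\tilde\btheta\)
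maximizes
\begin{equation}
L(\btheta)=\sum_{i=1}^n K(T_i)\bPsi(T_i)^\top\btheta
-nh^d\int_{\X}K\exp(\bPsi^\top\btheta)\,dt \enspace .
\end{equation}
We use three measures on \(\X\),
\begin{equation}
\mu_n=\sum_{T_i\in\X}\delta_{T_i},\qquad
\mu(dt)=nh^df(x_0+ht)\,dt,\qquad \nu=\mu_n-\mu \enspace ,
\end{equation}
and write \(\mu(g)\) for an integral. The norms are \(\|q\|^2=\mu(q^2)\),
\(\|q\|_\infty=\sup_\X|q|\) and \(\|q\|_T=\max_{T_i\in\X}|q(T_i)|\).

Suppose that \(\log f(x_0+ht)=\bPsi(t)^\top\btheta^\ast\) on \(\X\). In terms
of the polynomial \(q=\bPsi^\top(\btheta-\btheta^\ast)\),
\begin{equation}
L(\btheta)-L(\btheta^\ast)=\ell(q):=\mu_n(Kq)-\mu\big(K(e^q-1)\big)\enspace .
\end{equation}
The maximizer of \(\ell\) is denoted by \(\tilde q\). The \textit{Wilks
statistic}, the \textit{information matrix} and the \textit{score vector} are
\begin{equation}
W=2\sup_{q\in\Pol_m}\ell(q),\qquad D_n^2=\mu(\bPsi\bPsi^\top),\qquad
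\bxi=D_n^{-1}\nu(\bPsi)\enspace .
\end{equation}
The last two are always those of the indicator kernel. Note that
\(\|D_n(\tilde\btheta-\btheta^\ast)\|=\|\tilde q\|\).

Fix \(0<\eps\le1/(20d)\), as small as we like, and set
\begin{equation}
\begin{gathered}
N=nh^df(x_0),\qquad k=m^{2d}/N\asymp p^2/N,\\
\delta=\eps/4,\qquad R=\lceil\log^2N\rceil,\qquad
\diamondsuit=N^{3\delta}(k+\sqrt k)\enspace .
\end{gathered}
\end{equation}
The positive constants \(c,C\), and those hidden in \(\asymp\), depend only on
\(d\), \(\eps\) and the oscillation constant \(A\) of section
\ref{section:constants}. We always assume \(N\ge C\). An event has
\textit{dominating probability} if its probability is at least \(1-N^{-c}\).
Limits are taken as \(N\to\infty\), with \(d,\eps,A\) fixed.

For \(s\in[-1,1]\) let \(y(s)=m\min\{\sqrt{1-s^2},1/2\}\), and for \(t\in\X\)
write \(y_j=y(t_j)\). A polynomial of degree \(m\) resolves a box with sides
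\((1+y_j)/m^2\) near \(t\). The expected number of observations in this box has
the order of
\begin{equation}
\lambda(t)=k^{-1}\prod_{j=1}^d(1+y_j)\enspace .
\end{equation}
The \textit{bulk} is \(B=\{\lambda\ge N^\delta\}\) and the \textit{edge} is
\(E=\X\setminus B\). The bulk is convex, since \(\log\lambda\) is concave. If
\(E\ne\emptyset\), then \(k>N^{-\delta}\) and \(\diamondsuit\ge1\). Finally,
\begin{equation}
\begin{aligned}
V(t)&=\{t'\in\X\colon y(t'_j)\ge y_j/2\text{ for all }j\}\enspace ,\\
\varrho(t)&=\min\Big\{s\ge0\colon \prod_j\max(y_j,s)\ge C_1k\Big\}\enspace ,
\end{aligned}
\end{equation}
where \(C_1\) is fixed in lemma \ref{check:S}. The set \(V(t)\) is a centered
box containing \(t\), with sides longer than \(1\). We have
\(\varrho\le(C_1k)^{1/d}\) on \(\X\) and \(\varrho\le1\) on \(B\).

\subsection{Structure of the article}

We keep the two levels of \cite{Dovgal}. Section \ref{section:conditions} lists
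four properties of the sample, and section \ref{section:constants} lists the
assumptions on the model. The theorems are derived in section
\ref{section:theorems}. Section \ref{section:check} shows that the assumptions
imply the four properties with dominating probability. Polynomial inequalities
and results on quadratic forms are collected in the appendix.

\section{Conditions, Level 1}
\label{section:conditions}

\subsection{Counting Condition}
\begin{description}
\item[\((\mathbf M)\)] It holds \(\mu_n(\X)\le CN\),
\(\mu_n(E)+\mu(E)\le\diamondsuit\) and
\begin{equation}
\mu_n(\sqrt\varrho)\le C(k+\log N)\,k^{1/(2d)}\enspace .
\end{equation}
\end{description}
Thus only about \(k\) observations have \(\varrho\) of the maximal order
\(k^{1/d}\).

\subsection{Sampling Condition}
\begin{description}
\item[\((\mathbf S)\)] If \(E\ne\emptyset\), then for all \(q\in\Pol_m\) and
\(t\in\X\)
\begin{equation}
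\sup_{V(t)}|q|\le\exp\big(d\varrho(t)+CR\big)\,\|q\|_T\enspace .
\end{equation}
\end{description}
This is a local Coppersmith--Rivlin inequality for random points. The exact
threshold depends on the absence of a logarithmic factor in front of
\(\varrho\).

\subsection{Quadratic Approximation Condition}

Let \(w\ge0\) be a bounded weight equal to \(1\) on \(B\). Put
\(\|q\|_w^2=\mu(wq^2)\) and define \(u_w\in\Pol_m\) by
\begin{equation}
\label{eq:u}
\mu(w\,u_w\,q)=\nu(\one_Bq)\qquad\text{for all }q\in\Pol_m\enspace .
\end{equation}
With \(B^+=\bigcup_{t\in B}V(t)\), we need two weights \(w_-\le1\le w_+\):
\begin{equation}
w_-=\one_B+e^{-\log^3N}\one_{B^+\setminus B},\qquad
w_+=\max\{1,N^\delta/\lambda\}\enspace .
\end{equation}
Put \(S_w=B\) for \(w=w_-\), and \(S_w=\X\) for \(w=w_+\) or \(w\equiv1\).
\begin{description}
\item[\((\mathbf Q)\)] For \(w=w_\pm\) it holds \(|u_w|\le1/2\) on \(S_w\), and
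\begin{equation}
\big|\|u_w\|_w^2-\|\bxi\|^2\big|+|\mu(\one_Bu_w^3)|\le\diamondsuit,\qquad
\mu(\one_Bu_w^4)\le N^\delta k\enspace .
\end{equation}
\end{description}
The weight \(w_-\) serves for the upper bound on \(W\), and \(w_+\) for the
lower bound.

\subsection{Peak Condition}
\begin{description}
\item[\((\mathbf P)\)] If \(k\ge N^\eps\), then some \(g\in\Pol_m\) satisfies
\begin{equation}
\mu_n(g^+)\ge ck^{1+1/d},\qquad \mu_n(g^-)\le1,\qquad
\mu\big((e^g-1)^+\big)\le1\enspace .
\end{equation}
\end{description}
Here \(g^\pm=\max(\pm g,0)\). The polynomial will have about \(k\) peaks of
height about \(k^{1/d}\), placed at observations and too narrow to affect the
integral.

\section{Constants, Level 2}
\label{section:constants}

The following four conditions are assumed in all theorems and lemmas.

\subsection{Bounded Oscillation Condition}

For a constant \(A\), it holds \(A^{-1}N\le d\mu/dt\le AN\) on \(\X\). Except
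in theorem \ref{theorem:constant}, this is the only property of \(N\) that we
use. So \(f(x_0)\) may be small, and it may be replaced in the definition of
\(N\) by any number of the same order.

\subsection{Negligible Bias Condition}

We state the results for the exact model
\(\log f(x_0+ht)=\bPsi(t)^\top\btheta^\ast\), \(t\in\X\).

They extend to a small bias as follows. Let \(f^\bullet\) be a density which
equals \(f\) outside the window, is log-polynomial of the required degree
inside, and satisfies \(|\log f-\log f^\bullet|\le b\le1\) there. The squared
Hellinger distance between \(f\) and \(f^\bullet\) is at most \(Cb^2N/n\), so
the two samples are within \(Cb\sqrt N\) in total variation. Hence the theorems
hold under \(f\), with \(\btheta^\ast,D_n,\bxi\) defined through \(f^\bullet\)
and all probabilities changed by at most \(Cb\sqrt N\).

\subsection{Effective Sample Size Condition}

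We require \(p\le N^{1-\eps}\). It gives \(k\le CpN^{-\eps}\) and
\(k^{1/d}\le CmN^{-\eps/d}\). In particular \([-1/2,1/2]^d\subset B\).

\subsection{Kernel Condition}

The kernel is \(K=\one_B+\omega\one_E\) with \(N^{-1}\le\omega\le1\). The main
case \(\omega=1\) is the indicator of the cube.

\section{Main Theorems}
\label{section:theorems}

\subsection{Two-Sided Bound for the Wilks Remainder}

\begin{theorem}
\label{theorem:remainder}
Let the conditions of section \ref{section:constants} hold. With dominating
probability \(\tilde\btheta\) exists and
\begin{equation}
c\,\omega k^{1+1/d}-N^\eps(k+\sqrt k)\le W-\|\bxi\|^2
\le C\omega k^{1+1/d}+N^\eps(k+\sqrt k)\enspace .
\end{equation}
\end{theorem}

\begin{remark}
For \(\omega=1\) and \(k\ge N^{2d\eps}\) the two sides have the same order, so
\(W-\|\bxi\|^2\asymp(p^2/N)^{1+1/d}\). As \(\eps\) is arbitrarily small, this
covers \(p\asymp N^\alpha\) for every \(\alpha\in(1/2,1)\).
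\end{remark}

\begin{proof}
By section \ref{section:check} we may assume \((\mathbf M)\), \((\mathbf S)\),
\((\mathbf Q)\), \((\mathbf P)\). Let \(\psi(x)=e^x-1-x\) and write
\(\ell=\ell_B+\omega\ell_E\), where
\begin{equation}
\ell_B(q)=\nu(\one_Bq)-\mu(\one_B\psi(q)),\qquad
\ell_E(q)=\mu_n(\one_Eq)-\mu(\one_E(e^q-1))\enspace .
\end{equation}

\textit{Step 1: a priori bounds.} Let \(E\ne\emptyset\), \(\ell(q)\ge0\) and
\(H=\max_\X q^+\). Then
\(\mu(Ke^q)+\mu_n(Kq^-)\le\mu(K)+\mu_n(Kq^+)\le CN(1+H)\). Since \(K\ge1/N\),
\begin{equation}
\label{eq:crude}
\int_\X e^q\,dt\le CN(1+H),\qquad \|q\|_T\le CN^2(1+H)\enspace .
\end{equation}
By Markov's inequality (F1) on \(V(t)\), we have \(q\ge q(t)-1\) on a cube in
\(V(t)\) with side \(cm^{-2}(1+\sup_{V(t)}|q|)^{-1}\). Therefore
\begin{equation}
\label{eq:height}
q(t)\le\log\int_\X e^q\,dt+d\log\Big(1+\sup_{V(t)}|q|\Big)+C\log N\enspace .
\end{equation}
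Inserting (\ref{eq:crude}) and \((\mathbf S)\) gives
\(H\le(d+1)\log(1+H)+C(k^{1/d}+R)\), hence \(H\le N\). Consequently,
\begin{equation}
\label{eq:apriori}
q\le N,\quad \int_\X e^q\,dt\le CN^2,\quad \|q\|_T\le CN^3,\quad
\sup_{V(t)}|q|\le e^{d\varrho(t)+CR}\enspace .
\end{equation}
So \(\{\ell\ge0\}\) is compact and \(\tilde q\) exists. Since \(\varrho\le1\)
on \(B\), we also have \(\sup_{B^+}|\tilde q|\le e^{CR}\), and thus
\(\mu(\one_Ew_-\tilde q^2)\le1\le\diamondsuit\).

If \(E=\emptyset\), this integral is zero. In that case (\ref{eq:u}) gives
\(\ell(q)=\mu((1+u_{w_-})q-e^q+1)\le CN-\mu(|q|)/2\), and again \(\tilde q\)
exists. It is unique by strict concavity.

\textit{Step 2: the bulk.} Let \(u=u_{w_-}\). The convex conjugate of \(\psi\)
is \(\psi^\ast(x)=(1+x)\log(1+x)-x\), and
\(\psi^\ast(x)\le x^2/2-x^3/6+Cx^4\) for \(|x|\le1/2\). Use (\ref{eq:u}), then
\(u\tilde q\le\psi(\tilde q)+\psi^\ast(u)\) on \(B\) and
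\(2u\tilde q\le u^2+\tilde q^2\) on \(E\). By \((\mathbf Q)\),
\begin{equation}
\ell_B(\tilde q)\le\mu(\one_B\psi^\ast(u))
+\tfrac12\mu\big(\one_Ew_-(u^2+\tilde q^2)\big)
\le\tfrac12\|\bxi\|^2+C\diamondsuit\enspace .
\end{equation}
Since \(\mu(E)\le\diamondsuit\), we obtain
\begin{equation}
\label{eq:upper}
W\le\|\bxi\|^2+2\omega\mu_n(\one_E\tilde q)+C\diamondsuit\enspace .
\end{equation}

\textit{Step 3: the edge.} Let \(E\ne\emptyset\) and
\(x=\log(1+\|\tilde q\|_\infty)\). By (\ref{eq:height}) and
(\ref{eq:apriori}),
\(\tilde q\le C\min(\varrho,x)+CR\le C\sqrt{\varrho\min(k^{1/d},x)}+CR\). Now
\((\mathbf M)\) gives
\begin{equation}
\label{eq:edge}
\mu_n(\one_E\tilde q)\le C(k+\log N)\,k^{1/(2d)}\sqrt{\min(k^{1/d},x)}
+CR\diamondsuit\enspace .
\end{equation}
As \(k^{1/d}\log N\le k^{1+1/d}+R\), the right side is at most
\(Ck^{1+1/d}+CR\diamondsuit\). This proves the upper bound.

\textit{Step 4: the lower bound.} Now let \(u=u_{w_+}\), so that
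\(\|u\|_\infty\le1/2\). Then \(|\ell_E(u)|\le\diamondsuit\), and
\(\ell_B(u)=\|u\|_{w_+}^2-\mu(\one_B\psi(u))\ge\|\bxi\|^2/2-C\diamondsuit\) by
\((\mathbf Q)\). For every \(g\in\Pol_m\) we have
\(\ell(u+g)-\ell(u)=\mu_n(Kg)-\mu(Ke^u(e^g-1))\). Therefore
\begin{equation}
\label{eq:lower}
W\ge\|\bxi\|^2-C\diamondsuit+2\mu_n(Kg)-4\mu\big((e^g-1)^+\big)\enspace .
\end{equation}
If \(k\ge N^\eps\), take \(g\) from \((\mathbf P)\), for which
\(\mu_n(Kg)\ge c\,\omega k^{1+1/d}-1\). Otherwise take \(g=0\) and note that
\(k^{1+1/d}\le N^\eps k\).

\textbf{Theorem \ref{theorem:remainder} is proved.}
\end{proof}

\subsection{Wilks Theorem}

\begin{theorem}
\label{theorem:wilks}
Let the conditions of section \ref{section:constants} hold and \(p\to\infty\).
Consider the statement
\begin{equation}
\label{eq:wilks}
\sup_x\big|\P(W\le x)-\P(\chi^2_p\le x)\big|\to0\enspace .
\end{equation}
\begin{enumerate}
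\item[(a)] For the indicator kernel, (\ref{eq:wilks}) holds if and only if
\begin{equation}
p=o\big(N^{(2d+2)/(3d+4)}\big)\enspace .
\end{equation}
If \(p/N^{(2d+2)/(3d+4)}\to\infty\), then \((W-p)/\sqrt{2p}\to\infty\) in
probability.
\item[(b)] For the kernel with \(\omega=1/N\), (\ref{eq:wilks}) holds whenever
\(p\le N^{2/3-\eps}\).
\end{enumerate}
\end{theorem}

\begin{remark}
The exponents in (a) are \(4/7,\ 3/5,\ 8/13,\ldots\) Far above the threshold,
a likelihood confidence set calibrated by \(\chi^2_p\) at a fixed level has
coverage tending to zero. The kernel in (b) downweights only
\(O_p(N^\eps p^2/N)\) observations, by (\ref{eq:integrals}). We do not prove
that \(2/3\) is optimal for this kernel.
\end{remark}

\begin{proof}
Put
\begin{equation}
\tau=k^{1+1/d}/\sqrt p\asymp\big(p/N^{(2d+2)/(3d+4)}\big)^{(3d+4)/(2d)}
\enspace .
\end{equation}
We claim that \(N^\eps(k+\sqrt k)=o(\sqrt p+k^{1+1/d})\). This is clear for
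\(k\ge N^{2d\eps}\). For smaller \(k\), use \(\sqrt p\asymp(kN)^{1/4}\) to
bound the ratio to \(\sqrt p\) by \(CN^{\eps+3d\eps/2-1/4}\le CN^{-1/8}\).

For \(\omega=1\), theorem \ref{theorem:remainder} and lemma
\ref{lemma:quadratic} now give an asymptotically standard normal \(Z\) such
that, with probability tending to one,
\begin{equation}
Z+c\tau-o(1)\le\frac{W-p}{\sqrt{2p}}\le Z+C\tau+o(1)\enspace .
\end{equation}
The statement (\ref{eq:wilks}) means that the middle term is asymptotically
standard normal. This is true if \(\tau\to0\), and false along any subsequence
on which \(\tau\) stays away from zero. If \(\tau\to\infty\), the middle term
diverges. This proves (a).

In (b) we have \(\omega k^{1+1/d}\le k\) and
\(N^\eps(k+\sqrt k)/\sqrt p\le C(N^{-\eps/2}+N^{\eps-1/6})\). Hence
\((W-p)/\sqrt{2p}=Z+o_p(1)\).

\textbf{Theorem \ref{theorem:wilks} is proved.}
\end{proof}

\subsection{Concentration and Fisher Theorem}

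\begin{theorem}
\label{theorem:fisher}
Let the conditions of section \ref{section:constants} hold with \(\omega=1\).
With dominating probability,
\begin{align}
\|D_n(\tilde\btheta-\btheta^\ast)-\bxi\|&\le N^{\eps/4}\sqrt k
&&\text{if }k\le N^{-\eps}\enspace ,\\
\log\|D_n(\tilde\btheta-\btheta^\ast)\|&\asymp k^{1/d}
&&\text{if }k\ge N^{2d\eps}\enspace .
\end{align}
\end{theorem}

\begin{remark}
Recall that \(\|\bxi\|=O_p(\sqrt p)\). For \(p\asymp N^\alpha\), the Fisher
remainder thus tends to zero if \(\alpha<1/2\). If \(1/2<\alpha<1\), no
concentration radius polynomial in \(N\) is valid, although Wilks theorem holds
as long as \(\alpha<(2d+2)/(3d+4)\).
\end{remark}

\begin{proof}
Let \(k\le N^{-\eps}\). Then \(E=\emptyset\), \(w_\pm\equiv1\) and
\(u=u_{w_\pm}=\bPsi^\top D_n^{-1}\bxi\), so we have to bound
\(\|\tilde q-u\|\). If \(v\in\Pol_m\) and \(\|v\|\le1\), then
\(\|v\|_\infty\le C\sqrt k\le1\) by (\ref{eq:nikolskii}). Hence, by
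\((\mathbf Q)\),
\begin{equation}
\ell(u+v)-\ell(u)=-\mu(\psi(u)v)-\mu(e^u\psi(v))
\le C\sqrt{N^\delta k}\,\|v\|-c\|v\|^2\enspace .
\end{equation}
This is negative on a sphere of radius \(C'\sqrt{N^\delta k}<1\). By concavity,
\(\tilde q-u\) lies inside that sphere.

Let \(k\ge N^{2d\eps}\). Comparing the lower bound of theorem
\ref{theorem:remainder} with (\ref{eq:upper}) and (\ref{eq:edge}) gives
\(\log(1+\|\tilde q\|_\infty)\ge ck^{1/d}\). The opposite bound is in
(\ref{eq:apriori}). Finally,
\(ck^{-1/2}\|\tilde q\|_\infty\le\|\tilde q\|\le C\sqrt N\|\tilde q\|_\infty\).

\textbf{Theorem \ref{theorem:fisher} is proved.}
\end{proof}

\subsection{Selection of the Degree}

Write \(L_m,W_m,p_m,k_m\) for the objects of degree \(m\). Let \(\hat m\)
maximize \(2\sup L_m-\varkappa p_m\) over \(1\le m\le M\). The choice
\(\varkappa=2\) is AIC, and \(\varkappa=\log N\) is BIC.

\begin{theorem}
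\label{theorem:selection}
Let \(\omega=1\), let the oscillation be bounded, and let \(\log f\) be a
polynomial of degree at most \(m_0\) in the window, with \(m_0\ge1\) fixed.
Let \(M\ge m_0\), \(p_M\le N^{1-\eps}\), \(2\le\varkappa\le\log N\) and
\begin{equation}
p^\circ=\varkappa^{d/(d+2)}N^{(d+1)/(d+2)}\enspace .
\end{equation}
If \(p_M\le cp^\circ\), then \(\hat m=O_p(1)\). If \(p_M\ge Cp^\circ\), then
\(\P(\hat m\ge cM)\to1\).
\end{theorem}

\begin{remark}
Enlarging the list of models by a constant factor can thus move the selected
degree from bounded values to the order of the largest one, although
\(p_M/N\to0\).
\end{remark}

\begin{proof}
Up to a common term, the criterion at \(m\ge m_0\) is \(W_m-\varkappa p_m\).
Here \(W_m\ge0\) is nondecreasing in \(m\). Also
\begin{equation}
\label{eq:penalty}
k_m^{1+1/d}\asymp\varkappa p_m\,(p_m/p^\circ)^{(d+2)/d}\enspace .
\end{equation}

Let \(p_M\le cp^\circ\). Then \(N^\eps(k_m+\sqrt{k_m})=o(p_m)\) uniformly in
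\(m\le M\). Fix a large \(m_1\); we may assume \(m_1<M\). Choose
\(m_1<m_2<\cdots\), ending at \(M\), with
\(1.1\le p_{m_{i+1}}/p_{m_i}\le1.2\), except that the last ratio may be
smaller. There are \(O(\log N)\) terms. Apply theorem \ref{theorem:remainder},
(\ref{eq:penalty}) and (\ref{eq:tail}) to each of them. If \(c\) is small, then
with probability \(1-C/p_{m_1}-o(1)\)
\begin{equation}
W_{m_i}\le(1.2+0.1\varkappa)p_{m_i}\le0.7\varkappa p_{m_i}
\qquad\text{for all }i\enspace .
\end{equation}
By monotonicity, \(W_m-\varkappa p_m\le-0.16\varkappa p_m<-\varkappa p_{m_0}\)
for all \(m\ge m_1\). So \(\hat m<m_1\) on this event.

Let \(p_M\ge Cp^\circ\) and \(m'=\lceil\eta M\rceil\), where \(\eta\) is a
small constant. At the degrees \(M\) and \(m'\) the term
\(N^\eps(k+\sqrt k)\) is \(o(k^{1+1/d})\). Hence, with probability tending to
one, the criterion is at least \(c'k_M^{1+1/d}-\varkappa p_M\) at \(M\), and at
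most \(W_{m'}\le2p_M+C'\eta^{2d+2}k_M^{1+1/d}\) at every \(m\le m'\). By
(\ref{eq:penalty}), the first number is the larger one when \(\eta\) is small
and \(C\) is large.

\textbf{Theorem \ref{theorem:selection} is proved.}
\end{proof}

\subsection{Accurate Result in Dimension One}

\begin{theorem}
\label{theorem:constant}
Let the conditions of section \ref{section:constants} hold with \(d=1\),
\(\omega=1\). Suppose that \(k\ge N^{2\eps}\) and
\(\sup_{|t|\le1}|f(x_0+ht)/f(x_0)-1|\to0\). Then, with \(N=nhf(x_0)\),
\begin{equation}
W=\|\bxi\|^2+(1+o_p(1))\frac{p^4}{384N^2}\enspace .
\end{equation}
In particular, if \(p/N^{4/7}\to\tau\in(0,\infty)\), then \((W-p)/\sqrt{2p}\)
converges in law to \(\mathcal N\big(\tau^{7/2}/(384\sqrt2),1\big)\).
\end{theorem}

\begin{remark}
The heights of the peaks are governed by the potential \(U\) of section
\ref{section:nodes}. The constant is small, so this term need not be the
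dominant error at moderate sample sizes.
\end{remark}

\begin{proof}
All events below have probability tending to one. In particular, the
observations are at distance at least \(N^{-3}\) from each other and from
\(\pm1\). Fix \(\eta\in(0,1/2)\). We use section \ref{section:nodes} with
\(\beta=(1\mp\eta)N\). By (\ref{eq:U}), the variance of \(\mu_n(U)\) is at most
\(Ck^3\), and
\begin{equation}
\label{eq:sumU}
\mu_n(U)=(1+o_p(1))(N/\beta)^3\,k^2/768\enspace .
\end{equation}

\textit{Upper bound.} Take \(\beta=(1-\eta)N\) and \(J=\lceil m/2\rceil+1\).
Then \(\mu\ge(1+\eta/2)\sigma\). By Chernoff's bound each interval of the
partition contains at least its quota of observations. So there is an
admissible set consisting of observations.

By (\ref{eq:apriori}), \(N-\tilde q\ge0\) on \([-1,1]\). The Markov--Luk\'acs
theorem \cite[\S1.21]{Szego} gives \(N-\tilde q=r_1^2+(1-t^2)r_2^2\) with
\(\deg r_j<J\). Here \(\|r_j\|_T\le CN^3\), so
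\(|r_j|\le\exp(U+C\log^3N)\) by lemma \ref{lemma:nodes}.

Fix an observation \(T_i\). On the interval \(|t|\le\max(|T_i|,1/2)\) we have
\(U\le U(T_i)\), and (F1) gives \(|r_j'|\le\exp(U(T_i)+C\log^3N)\). On a
subinterval of length \(\exp(-U(T_i)-C'\log^3N)\) adjacent to \(T_i\), the
quantities \(t,r_1,r_2\) therefore change by at most \(N^{-7}\). Thus
\(\tilde q\ge\tilde q(T_i)-1\) there. Since \(\int e^{\tilde q}\le CN^2\), we
get \(\tilde q(T_i)\le U(T_i)+C\log^3N\). Now (\ref{eq:upper}) yields
\begin{equation}
W\le\|\bxi\|^2+2\mu_n(U)+C\diamondsuit\log^3N\enspace .
\end{equation}

\textit{Lower bound.} Take \(\beta=(1+\eta)N\) and \(J=\lfloor m/2\rfloor\).
Now each interval inside \(\Omega\) contains fewer observations than its quota.
Adding further points, we get an admissible set \(\mathcal Z\) containing all
observations in \(\Omega\). By lemma \ref{lemma:nodes}, a suitable multiple
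\(r\) of \(\pi_{\mathcal Z}\) satisfies
\begin{equation}
\label{eq:r}
|r|\le N^{-1}\text{ outside }\Omega,\qquad
|r(t)|\ge e^{U(t)-C\log^3N}\dist(t,\mathcal Z)\enspace .
\end{equation}
The function \(U(\cos\vartheta)\) is \(J\)-Lipschitz by (\ref{eq:U}). Jackson's
theorem \cite{DL} gives a polynomial \(U_0\) of degree at most \(m/2\) with
\(\|U_0-U\|_\infty\le C\). We have \(\Omega=\{y\le a\}\) with
\(a=mb\asymp k\). With the cutoff from lemma \ref{lemma:cutoff}, put
\begin{equation}
g=(1-\chi_{a,a/18})(U_0-\log^4N)-r^2\in\Pol_m\enspace .
\end{equation}
At the \(O_p(k)\) observations with \(y<8a\) we have \(g\ge U-2\log^4N\). At
the others \(U=0\) and \(g\ge-2N^{-2}\). Hence
\(\mu_n(g)\ge\mu_n(U)-O_p(k\log^4N)\).

If \(g(t)>0\), then \(g(t)\le U(t)+C-\log^4N\) and \(r(t)^2\le Ck\). By
(\ref{eq:r}) this implies
\(e^{g(t)}\le N^{-4}\min\{e^{Ck},1/\dist(t,\mathcal Z)\}\). The minimum has
integral at most \(CJk\le CN^2\), so \(\mu((e^g-1)^+)\le1\). Now
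(\ref{eq:lower}) gives \(W\ge\|\bxi\|^2+2\mu_n(U)-o_p(k^2)\).

Use (\ref{eq:sumU}) in both bounds and let \(\eta\to0\). The limit law follows
from lemma \ref{lemma:quadratic}.

\textbf{Theorem \ref{theorem:constant} is proved.}
\end{proof}

\section{Checking Conditions}
\label{section:check}

\subsection{Counting Condition}

\begin{lemma}
\label{check:M}
Condition \((\mathbf M)\) holds with dominating probability. Moreover,
\begin{equation}
\label{eq:integrals}
\mu(\lambda^{-2})+N^{-\delta}\mu(\one_E\lambda^{-1})+N^{-2\delta}\mu(E)
\le Ck\log^dN\enspace .
\end{equation}
\end{lemma}

\begin{proof}
Put \(x_j=m^2(1-|t_j|)/4\le y_j^2\). In these variables the image of \(\mu\)
has density at most \(C/k\) on \([0,m^2/4]^d\). As
\(\lambda^{-2}\le k^2\prod(1+x_j)^{-1}\), we get the bound for
\(\mu(\lambda^{-2})\). The other two follow from \(\lambda<N^\delta\) on \(E\).

Let \(s_0=(C_1k)^{1/d}\) and \(0<s<s_0\). The set \(\{\varrho>s\}\) is mapped
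into \(\{\prod\max(x_j,s^2)<s_0^{2d}\}\), where each
\(x_j\le s^2(s_0/s)^{2d}\). Integrating first in \(x_d\) gives
\begin{equation}
\mu\{\varrho>s\}\le Ck^{-1}s_0^{2d}\big(1+2d\log(s_0/s)\big)^{d-1}\enspace .
\end{equation}
Hence \(\mu(\sqrt{\varrho/s_0})\le Ck\). Apply Chernoff's bound to
\(\mu_n(\sqrt{\varrho/s_0})\) and \(\mu_n(\X)\), which are sums of independent
variables in \([0,1]\). For \(\mu_n(E)\) the first moment suffices.

\textbf{Lemma \ref{check:M} is proved.}
\end{proof}

\subsection{Sampling Condition}

\begin{lemma}
\label{check:S}
If \(C_1=C_1(d,A)\) is large enough, condition \((\mathbf S)\) holds with
dominating probability.
\end{lemma}

\begin{remark}
A random sample has holes, and filling all of them would cost a logarithm. We
work with blocks containing many resolution boxes, where a constant number of
observations per box is enough.
\end{remark}

\begin{proof}
Since \(E\ne\emptyset\), we have \(m\ge N^c\). Substitute
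\(t_j=\cos(z_j/m)\), \(z\in[0,\pi m]^d\). In these variables \(\mu\) has
density of order \(k^{-1}\prod y_j\), and \(y_j\) is concave in \(z_j\). Cut
\([0,\pi m]^d\) into equal cubes, called blocks, with side in \([R,2R]\). Call
a block \(\mathcal B\) \textit{rich} if \(\mu(\mathcal B)\ge C_2R^d\).

\textit{Step 1.} For large \(C_2\) the following has dominating probability:
for every rich block and every polynomial \(F(t)\) of degree at most \(200m\)
in each variable,
\begin{equation}
\label{eq:block}
\sup_{\mathcal B}|F|\le e^{CR}\|F\|_T+\tfrac12\|F\|_\infty\enspace .
\end{equation}
Indeed, by (F2) the derivatives of order \(i\) in \(z\) are bounded by
\(200^i\|F\|_\infty\). Let \(P(z)\) be the Taylor polynomial of total degree
\(D\) at the center of \(\mathcal B\). For \(D=\lceil C(d)R\rceil\) we have on
\(\mathcal B\)
\begin{equation}
|F-P|\le\frac{(200dR)^{D+1}}{(D+1)!}\|F\|_\infty\le(16d)^{-D}\|F\|_\infty
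\enspace .
\end{equation}
By (F5), the set \(\{|P|\ge\frac12(8d)^{-D}\sup_{\mathcal B}|P|\}\) fills at
least half of the block. By concavity,
\(\prod y_j\ge(8d)^{-d}\sup_{\mathcal B}\prod y_j\) on three quarters of the
block. So this set carries a fraction at least \(c\) of \(\mu(\mathcal B)\).

Such sets are given by one polynomial inequality of degree \(2D\), so their
class has VC dimension at most \((2D+1)^d\le CR^d\). A rich block contains at
least \(C_2R^d/2\) observations, except with probability \(e^{-cR}\). Condition
on their number and apply (F6) with \(x=R\). For large \(C_2\), each of our
sets contains an observation, except with probability \(e^{-R}\). There are at
most \(CN\) blocks, so this holds for all rich blocks with dominating
probability. Then
\begin{equation}
\sup_{\mathcal B}|F|\le2(8d)^D\|F\|_T
+\big(1+2(8d)^D\big)(16d)^{-D}\|F\|_\infty\enspace ,
\end{equation}
which gives (\ref{eq:block}).

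\textit{Step 2.} Fix \(q\ne0\) and \(t\). Put \(s=\varrho(t)+16\) and
\(a_j=\max(y_j,s)/16\). Then \(1\le a_j\le m/16\) and
\(\prod a_j\ge16^{-d}C_1k\). With the cutoffs of lemma \ref{lemma:cutoff}, let
\begin{equation}
F(t')=q(t')\prod_{j=1}^d\chi_{a_j,18a_j}(t'_j)\enspace .
\end{equation}
Its degree in each variable is at most \(163m\). Let \(|F|\) attain its maximum
at \(t^\ast\). Suppose that \(y(t_j^\ast)\le a_j\) for some \(j\). Freeze the
other variables, remove the \(j\)-th cutoff, and apply (F4) with \(a=8a_j\) to
the remaining polynomial of degree at most \(m\). This gives
\begin{equation}
|F(t^\ast)|\le e^{-18a_j}e^{16a_j}(1-e^{-18a_j})^{-1}\|F\|_\infty<\|F\|_\infty
\enspace ,
\end{equation}
a contradiction. So \(y(t^\ast_j)>a_j\) for all \(j\).

The mean of a nonnegative concave function on an interval is at least half of
its maximum. Hence the block of \(t^\ast\) has mass at least
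\(cR^dk^{-1}\prod a_j\), and it is rich if \(C_1\) is large. By
(\ref{eq:block}), \(\|F\|_\infty\le2e^{CR}\|q\|_T\). Therefore
\(|q|\le Ce^{CR}\|q\|_T\) on the box \(\{y(t'_j)\ge8a_j\text{ for all }j\}\).

If \(y_j\ge s\), the \(j\)-th side of this box is that of \(V(t)\). Otherwise
\(8a_j=s/2\), and (F4) extends the bound to all \(t'_j\) at the cost of a
factor \(e^s\).

\textbf{Lemma \ref{check:S} is proved.}
\end{proof}

\subsection{Quadratic Approximation Condition}
\label{section:checkQ}

Let \(G_w\) be the reproducing kernel of \((\Pol_m,\|\cdot\|_w)\), and let
\(\gamma_w(t)=G_w(t,t)=\sup_qq(t)^2/\|q\|_w^2\). Then \(\mu(w\gamma_w)=p\) and
\begin{equation}
\label{eq:sum}
u_w=\sum_{i=1}^na_i,\qquad a_i=\alpha_i-\E\alpha_i,\qquad
\alpha_i=\one_B(T_i)\,G_w(T_i,\cdot)\enspace .
\end{equation}

\begin{lemma}
\label{check:Q}
Condition \((\mathbf Q)\) holds with dominating probability.
\end{lemma}

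\begin{proof}
Fix \(w=w_\pm\) and drop it from \(u,G,\gamma\). By lemma
\ref{lemma:christoffel} and (\ref{eq:integrals}),
\begin{equation}
\gamma\le N^{-\delta/2}\text{ on }S_w,\qquad
\Gamma:=\mu(\one_B\gamma^2)\le k\log^CN\enspace .
\end{equation}

\textit{Uniform bound.} For \(t\in S_w\) we have
\(|\alpha_i(t)|\le N^{-\delta/2}\) and
\(\Var u(t)\le\mu(\one_BG(\cdot,t)^2)\le\gamma(t)\). Bernstein's deviation
inequality gives \(\P(|u(t)|>1/4)\le2\exp(-cN^{\delta/2})\). Since
\(\E\|u\|_w^2\le p\), we may assume \(\|u\|_w\le N\). Then
(\ref{eq:nikolskii}) and (F1) on \(V(t)\), where \(w\ge e^{-\log^3N}\), give
\(|\nabla u(t)|\le e^{\log^3N}\) on the convex set \(S_w\). A union bound over
a net of \(\exp(C\log^3N)\) points proves \(|u|\le1/2\) on \(S_w\).

\textit{Third and fourth powers.} From
\(2|G(s,t)|\le\gamma(s)+\gamma(t)\) we get
\begin{equation}
n\E\mu(\one_Ba_1^4)\le n\E\mu(\one_B|a_1|^3)
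\le8\int_B\!\int_B|G|^3\,d\mu\,d\mu\le8\Gamma\enspace .
\end{equation}
Hence \(|\E\mu(\one_Bu^3)|\le8\Gamma\) and \(\E\mu(\one_Bu^4)\le11\Gamma\). The
last bound also holds for \(v=u-a_1\), which is independent of \(a_1\).

For a fixed function \(\phi\), let \(\phi_0\) be the projection of
\(\one_B\phi\) on \(\Pol_m\) in \(L_2(w\mu)\). Then
\(\mu(\one_B\phi u)=\nu(\one_B\phi_0)\), so
\begin{equation}
\label{eq:contraction}
\E\big[\mu(\one_B\phi v)^2\big]\le n\E\big[\mu(\one_B\phi a_1)^2\big]
=\Var\nu(\one_B\phi_0)\le\mu(\one_B\phi^2)\enspace .
\end{equation}
By the Efron--Stein inequality,
\begin{equation}
\Var\mu(\one_Bu^3)\le
n\E\big(3\mu(\one_Bv^2a_1)+3\mu(\one_Bva_1^2)+\mu(\one_Ba_1^3)\big)^2
\le C\Gamma\enspace .
\end{equation}
For the first two terms we used (\ref{eq:contraction}) conditionally, with
\(\phi=v^2\) and \(\phi=a_1^2\). For the third we used Cauchy--Schwarz and
\(\|a_1\|_w\le1\). Thus \(\E|\mu(\one_Bu^3)|\le C(\Gamma+\sqrt\Gamma)\).

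\textit{Second power.} Let \((w,w')\) be \((w_-,1)\) or \((1,w_+)\). Since
\(w\le w'\), the difference \(\|u_w\|_w^2-\|u_{w'}\|_{w'}^2\) is a nonnegative
quadratic form in \(\nu(\one_B\bPsi)\). This vector has covariance at most
\(\mu(\one_B\bPsi\bPsi^\top)\). So the mean of the difference is at most
\begin{equation}
\mu\big(\one_B(\gamma_w-\gamma_{w'})\big)\le p-\mu(\one_B\gamma_{w'})
=\mu(\one_Ew'\gamma_{w'})\le N^{2\delta}k\enspace ,
\end{equation}
by lemma \ref{lemma:christoffel} and (\ref{eq:integrals}). Together with
(\ref{eq:bulkscore}), this gives
\(\E\big|\|u_{w_\pm}\|_{w_\pm}^2-\|\bxi\|^2\big|\le2N^{2\delta}k\). Each of
the three moment bounds is smaller than the level required in \((\mathbf Q)\)
by a positive power of \(N\), which gives the claim.

\textbf{Lemma \ref{check:Q} is proved.}
\end{proof}

\subsection{Peak Condition}

\begin{lemma}
\label{check:P}
Condition \((\mathbf P)\) holds with dominating probability.
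\end{lemma}

\begin{remark}
We need Lagrange polynomials of controlled size for random points near a
corner. Each is built as a product of two factors, one vanishing at the earlier
points and one at the later points.
\end{remark}

\begin{proof}
Let \(a=\eta k^{1/d}\), \(r=a/(18d)\) and \(l=\lceil\pi m/a\rceil\). The small
constant \(\eta\) is chosen below; until then \(c,C\) do not depend on it. Note
that \(r\) is at least a positive power of \(N\) and \(a\le m/16\). Put
\begin{equation}
Y=\{t\colon y_j<8a\text{ for all }j\},\quad Y_0=[\cos(\pi/l),1]^d,\quad
\chi(t)=\prod_j\big(1-\chi_{a,r}(t_j)\big)\enspace .
\end{equation}
Then \(Y_0\subset Y\), \(\deg\chi\le m/2\) and \(0\le\chi\le1\). Also
\(\chi\ge1/2\) on \(Y_0\) and \(\chi\le e^{-r}\) outside \(Y\). Both \(\mu(Y)\)
and \(\mu(Y_0)\) are of order \(a^{2d}/k=(\eta a)^d=\eta^{2d}k\). So with
dominating probability \(\mu_n(\X)\le CN\) and
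\begin{equation}
n_0:=\mu_n(Y_0)\ge c\eta^{2d}k,\qquad \mu_n(Y)<\dim\Pol_D,\quad
D=\lceil C\eta a\rceil\enspace .
\end{equation}

Condition on the observations outside \(Y_0\), and number those inside
\(T_1,\ldots,T_{n_0}\) in their original order. They are independent, with
density at most \(A^2\) times the uniform one. The map
\(\phi(t)=(\cos(l\arccos t_j))_{j\le d}\) is polynomial of degree \(l\) and
sends \(\X\) to \(\X\). The angles \(\arccos t_j\) of \(T_i\) have joint
density at most \(2^dA^2\) times the uniform one on \([0,\pi/l]^d\). Hence
\(\phi(T_i)\) has density at most \(C\prod(1-x_j^2)^{-1/2}\). By (F5), for
\(P\in\Pol_D\) with \(\|P\|_\infty=1\) the set \(\{|P|<e^{-bD}\}\) has volume
at most \(Ce^{-b}\). We can therefore fix \(b=b(d,A)\) so that
\begin{equation}
\label{eq:smallball}
\P\big(|P(\phi(T_i))|<e^{-bD}\big)\le1/10
\end{equation}
for every such \(P\).

By counting dimensions, there is \(P_i^<\in\Pol_D\) of uniform norm one which
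vanishes at \(\phi(T_j)\), \(j<i\), and at the images of the observations in
\(Y\setminus Y_0\). Choose it as a measurable function of these points. In the
same way choose \(P_i^>\), vanishing at \(\phi(T_j)\), \(i<j\le n_0\). Reveal
the points in increasing order. By (\ref{eq:smallball}), the number of \(i\)
with \(|P_i^<(\phi(T_i))|<e^{-bD}\) is stochastically at most
\(\mathrm{Bin}(n_0,1/10)\). The decreasing order gives the same for \(P_i^>\).
With dominating probability, both values are therefore at least \(e^{-bD}\) for
all \(i\) in a set \(I\) with \(|I|\ge n_0/2\). For \(i\in I\) put
\begin{equation}
P_i(t)=\frac{(P_i^<P_i^>)(\phi(t))}{(P_i^<P_i^>)(\phi(T_i))}\enspace .
\end{equation}
It equals \(1\) at \(T_i\) and \(0\) at all other observations in \(Y\). Its
degree is at most \(2Dl\le C\eta m\), and \(\|P_i\|_\infty\le e^{2bD}\). Fix
\(\eta\) so small that \(2\deg P_i+2\le m/2\) and \(2bD\le r/8\). Define
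\begin{equation}
g(t)=\chi(t)\sum_{i\in I}P_i(t)^2\Big(\frac r{20}-e^{r/2}|t-T_i|^2\Big)
\in\Pol_m\enspace .
\end{equation}

We have \(g(T_i)\ge r/40\) for \(i\in I\), and \(g=0\) at the other
observations in \(Y\). Outside \(Y\) we have \(|g|\le CNe^{-r/4}\le N^{-2}\).
This gives the first two inequalities of \((\mathbf P)\).

Finally, \(g\le0\) outside the balls of radius \(\rho=\sqrt{r/20}\,e^{-r/4}\)
around \(T_i\), \(i\in I\), taken inside \(\X\). By (F1), each \(P_i\) changes
by at most \(Cm^2e^{r/8}\rho<1/4\) on each ball. So the balls are disjoint, and
\(P_i^2\le2\) on the \(i\)-th one. Hence \(g\le r/10\) everywhere, and
\(\mu((e^g-1)^+)\le CN^2\rho^de^{r/10}\le1\).

\textbf{Lemma \ref{check:P} is proved.}
\end{proof}

\appendix

\section{Technical Results}

\subsection{Facts from Approximation Theory}

We use the following known results. For (F1), (F2) and (F4) see \cite{DL}.

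\begin{description}
\item[(F1)] (Markov.) If \(\deg P\le D\), then \(\sup|P'|\le2D^2\sup|P|\) on
any interval of length at least \(1\).
\item[(F2)] (Bernstein.) A trigonometric polynomial \(F\) of degree at most
\(D\) satisfies \(\sup_\R|F'|\le D\sup_\R|F|\) and
\(|F(z)|\le e^{D|\mathrm{Im}\,z|}\sup_\R|F|\).
\item[(F3)] If \(P\) has degree at most \(D\) in each variable, then on any box
\(\sup P^2\) is at most \((D+1)^{2d}\) times the mean of \(P^2\). This is the
Legendre bound of \cite{Dovgal}, applied in each variable. In particular,
\begin{equation}
\label{eq:nikolskii}
\sup_{V(t)}q^2\le Ck\,\mu(\one_{V(t)}q^2),\qquad q\in\Pol_m\enspace .
\end{equation}
\item[(F4)] (Chebyshev.) If \(P\) is univariate, \(\deg P\le m\) and
\(0\le a\le m/2\), then \(\sup_{[-1,1]}|P|\le e^{2a}\sup_{\{y\ge a\}}|P|\).
Indeed, the Chebyshev polynomial is extremal, and it gives the factor
\(\cosh(m\,\mathrm{artanh}(a/m))\).
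\item[(F5)] (Brudnyi and Ganzburg \cite{BG}.) For a convex body
\(V\subset\R^d\), a subset \(S\) of positive measure and \(P\in\Pol_D\), it
holds \(\sup_V|P|\le(4d|V|/|S|)^D\sup_S|P|\).
\item[(F6)] (\cite{BEHW}.) Let a class of sets have VC dimension \(v\), and let
\(\eta>0\), \(x\ge1\). With probability at least \(1-e^{-x}\), an i.i.d.\
sample of size at least \(C(\eta)(v+x)\) meets every set of the class whose
probability is at least \(\eta\).
\end{description}

\begin{lemma}
\label{lemma:cutoff}
Let \(0<a\le m/16\) and \(r\ge1\). There is a polynomial
\(\chi_{a,r}\colon[-1,1]\to[0,1]\) of degree at most \(9rm/a\) such that
\(\chi_{a,r}\le e^{-r}\) on \(\{y\le a\}\) and \(\chi_{a,r}\ge1-e^{-r}\) on
\(\{y\ge8a\}\).
\end{lemma}

\begin{proof}
We apply the usual majority amplification to the Fej\'er kernel. Let
\(l=\lfloor m/(2a)\rfloor\ge m/(4a)\) and
\(S(\cos\vartheta)=(\sin l\vartheta/(l\sin\vartheta))^2\). This is an even
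polynomial of degree less than \(2l\), with values in \([0,1]\). If \(y\le a\)
and \(0\le\vartheta\le\pi/2\), then \(l\vartheta\le\pi/4\) and
\(S\ge8/\pi^2>3/4\). If \(y\ge8a\), then \(S\le1/4\). Take
\(\chi_{a,r}=\P(\mathrm{Bin}(j,S)\le j/2)\) with \(j=\lceil8r\rceil\), and use
Hoeffding's inequality.

\textbf{Lemma \ref{lemma:cutoff} is proved.}
\end{proof}

\begin{lemma}
\label{lemma:christoffel}
For \(w\in\{w_-,1,w_+\}\) it holds \(w\gamma_w\le\lambda^{-1}\log^CN\) on
\(S_w\).
\end{lemma}

\begin{proof}
Fix \(t\in S_w\) and \(q\in\Pol_m\), and let \(\Delta_j=(1+y_j)/(3m^2)\le1/2\).
We first show that \(|q|\le e^{6d}\sup_{V(t)}|q|\) on the complex polydisc
\(|\zeta_j-t_j|\le3\Delta_j\).

The \(j\)-th side of \(V(t)\) is \([-b,b]\) with \(b^2=1-y_j^2/(4m^2)\). Write
\(t_j=b\cos z_0\), \(\zeta_j=b\cos z\) and \(v=|\mathrm{Im}\,z|\). Both numbers
\(|\sin((z\pm z_0)/2)|\) are at least \(v/2\), and their sum is at least
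\(|\sin z_0|\). Their product is \(|\zeta_j-t_j|/(2b)\), so
\begin{equation}
3\Delta_j\ge\frac v2\max\Big\{bv,\sqrt{b^2-t_j^2}\Big\}
\ge\frac v3\max\{v,y_j/m\}\enspace .
\end{equation}
Hence \(mv\le6\), and (F2) in each variable gives the bound.

Let \(\mathcal C\) be the box with vertex \(t\) and sides \(\Delta_j\) directed
towards zero (either way if \(t_j=0\)). On it \(y_j\le y(t'_j)\le1+y_j\).
Therefore \(\lambda(t)\le\lambda\le2^d\lambda(t)\) and \(w\ge2^{-d}w(t)\) on
\(\mathcal C\). Also \(\mu(\mathcal C)\asymp\lambda(t)\).

Truncate the Taylor series of \(q\) at \(t\) to degree
\(D=\lceil\log^3N\rceil\) in each variable. By Cauchy's estimates, the error on
\(\mathcal C\) is at most \(C3^{-D}\sup_{V(t)}|q|\). Applying (F3) to the
truncation gives
\begin{equation}
q(t)^2\le CD^{2d}\Big(\frac{\|q\|_w^2}{w(t)\lambda(t)}
+9^{-D}\sup_{V(t)}q^2\Big)\enspace .
\end{equation}
Since \(w\ge e^{-D}\) on \(V(t)\), (\ref{eq:nikolskii}) bounds the last
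supremum by \(Cke^D\|q\|_w^2\). As \(w\lambda\le CN\), the second term is
smaller than the first.

\textbf{Lemma \ref{lemma:christoffel} is proved.}
\end{proof}

\subsection{Limit Law for the Quadratic Form}

\begin{lemma}
\label{lemma:quadratic}
Let \(u_1\) be given by (\ref{eq:u}) with \(w\equiv1\). Then
\begin{equation}
\label{eq:bulkscore}
\E\big|\|\bxi\|^2-\|u_1\|^2\big|\le N^{2\delta}k\enspace .
\end{equation}
Further, \(\|\bxi\|^2=p+\sqrt{2p}\,Z+Z'\), where \(\E Z^2\le C\),
\(\E|Z'|\le1+2N^{2\delta}k\), and \(Z\) converges in law to
\(\mathcal N(0,1)\) if \(p\to\infty\). In particular,
\begin{equation}
\label{eq:tail}
\P(\|\bxi\|^2>1.2p)\le C/p+CN^{-\eps/2}\enspace .
\end{equation}
\end{lemma}

\begin{proof}
Use (\ref{eq:sum}) with \(w\equiv1\), and define \(\beta_i,b_i\) as
\(\alpha_i,a_i\) with \(E\) in place of \(B\). Then
\(\|\bxi\|=\|\sum a_i+\sum b_i\|\). Both sums have covariance at most the
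identity. By Cauchy--Schwarz and \(\mu(\X)\le n\), the means \(\E\alpha_1\) and
\(\E\beta_1\) have norm at most \(n^{-1/2}\). By lemma \ref{lemma:christoffel}
and (\ref{eq:integrals}),
\begin{equation}
\E\Big\|\sum b_i\Big\|^2\le\Gamma_E:=\mu(\one_E\gamma_1)\le N^\delta k\log^CN
\enspace .
\end{equation}
The second moment of \(\sum_{i\ne j}\langle a_i,b_j\rangle\) is at most
\(2n^2\E\langle a_1,b_2\rangle^2\le2\Gamma_E\). Since
\(\langle\alpha_i,\beta_i\rangle=0\), we have
\begin{equation}
\sum_i\langle a_i,b_i\rangle=-\Big\langle\sum a_i,\E\beta_1\Big\rangle
-\Big\langle\E\alpha_1,\sum b_i\Big\rangle
-n\langle\E\alpha_1,\E\beta_1\rangle\enspace ,
\end{equation}
whose mean absolute value is at most \(3\). So the left side of
(\ref{eq:bulkscore}) is at most \(C(1+\Gamma_E)\). It vanishes if
\(E=\emptyset\), and otherwise \(1<N^\delta k\). This proves
(\ref{eq:bulkscore}).

Let \(\Sigma\) be the covariance of \(u_1\), and put
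\(Z=(\|u_1\|^2-\Tr\Sigma)/\sqrt{2p}\). We have
\(p-\Gamma_E-1\le\Tr\Sigma\le p\), which gives the bound for \(Z'\). The
eigenvalues of \(\Sigma\) lie in \([0,1]\) and \(\Gamma_E=o(p)\), so
\(\Tr\Sigma^2/p\to1\) when \(p\to\infty\).

Since \(\|a_i\|^2\le4N^{-\delta/2}\), the sum \(\sum\|a_i\|^2\) has mean
\(\Tr\Sigma\) and variance at most \(4N^{-\delta/2}p\). The rest of
\(\|u_1\|^2\) is the degenerate form \(\sum_{i\ne j}H_{ij}\) with
\(H_{ij}=\langle a_i,a_j\rangle\), of variance \(2(1-1/n)\Tr\Sigma^2\). By de
Jong's theorem \cite[Proposition 3.2]{deJong}, such a form is asymptotically
normal if
\begin{equation}
n^2\E H_{12}^4,\qquad n^3\E H_{12}^2H_{13}^2,\qquad
n^4\E H_{12}H_{23}H_{34}H_{41}
\end{equation}
are of smaller order than its squared variance. These three numbers are at most
\(\Tr\Sigma^2\), \(\Tr\Sigma\) and \(\Tr\Sigma^4\), hence at most \(p\).
Finally, (\ref{eq:tail}) follows from the moment bounds and
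\(k\le CpN^{-\eps}\).

\textbf{Lemma \ref{lemma:quadratic} is proved.}
\end{proof}

\subsection{Interpolation Nodes on the Interval}
\label{section:nodes}

Let \(d=1\), \(k\ge N^{2\eps}\), \(\beta\in[N/2,2N]\), and let \(J\) be an
integer with \(|J-m/2|\le2\). Put \(b=J/(2\beta)\to0\). Let \(\sigma_s\) be the
arcsine law on \(|t|\le\sqrt{1-s^2}\), and define
\(\sigma=2\beta\int_0^b\sigma_s\,ds\). This is the constrained equilibrium
measure of \cite{Rakhmanov}; for such mixtures see \cite{BR}. The properties we
need follow by direct integration.

The measure \(\sigma\) has mass \(J\) and density
\(\frac{2\beta}\pi\arcsin\min\{1,b/\sqrt{1-t^2}\}\). The density is at most
\(\beta\), with equality on \(\Omega=\{\sqrt{1-t^2}\le b\}\). From the
potential of the arcsine law,
\(\int\log|t-x|\,d\sigma(x)=c_\sigma+U(t)\) with a constant \(c_\sigma\) and
\begin{equation}
U(t)=2\beta\int_0^b\mathrm{arcosh}\max\Big\{1,\frac{|t|}{\sqrt{1-s^2}}\Big\}ds
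\enspace .
\end{equation}
The function \(U\) is nondecreasing in \(|t|\) and vanishes outside \(\Omega\).
On \(\Omega\) we have \(|U'(t)|=2\beta\,\mathrm{arcosh}(b/\sqrt{1-t^2})\).
Therefore
\begin{equation}
\label{eq:U}
\begin{gathered}
|U'(t)|\le\frac J{\sqrt{1-t^2}},\qquad
U\le2\beta\int_0^b\mathrm{artanh}\,s\,ds\le Ck,\\
\int_{-1}^1U\,dt=4\beta\int_0^b(\mathrm{artanh}\,s-s)\,ds
=(1+o(1))\frac{m^4}{768\beta^3}\enspace .
\end{gathered}
\end{equation}

Each of the two components of \(\Omega\) has \(\sigma\)-mass of order \(k\). So
we can cut \([-1,1]\) into intervals of \(\sigma\)-mass in \([R,2R]\), with
\(\pm\sqrt{1-b^2}\) among the endpoints. The \textit{quota} of an interval
\((x,x']\) is \(\lfloor\sigma[-1,x']\rfloor-\lfloor\sigma[-1,x]\rfloor\). A set
\(\mathcal Z\) is \textit{admissible} if it has exactly the quota in each
interval and its points are at least \(N^{-4}\) apart. Then
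\(|\mathcal Z|=J\).

\begin{lemma}
\label{lemma:nodes}
Let \(\mathcal Z\) be admissible and
\(\pi_{\mathcal Z}(t)=e^{-c_\sigma}\prod_{x\in\mathcal Z}(t-x)\). Then
\begin{equation}
\label{eq:nodes}
\big|\log|\pi_{\mathcal Z}(t)|-U(t)-\log\dist(t,\mathcal Z)\big|\le C\log^3N,
\qquad t\in[-1,1]\setminus\mathcal Z\enspace .
\end{equation}
Every polynomial \(r\) of degree less than \(J\) satisfies
\(|r|\le e^{U+C\log^3N}\max_{\mathcal Z}|r|\) on \([-1,1]\).
\end{lemma}

\begin{proof}
The counting function of \(\mathcal Z\) and the distribution function of
\(\sigma\) differ by at most \(3R\), and the total masses agree. The function
\(\varphi(x)=\log\max(|t-x|,N^{-5})\) has variation at most \(C\log N\).
Integration by parts gives
\(|\sum_{\mathcal Z}\varphi-\sigma(\varphi)|\le CR\log N\).

Removing the truncation changes \(\sigma(\varphi)\) by \(O(1)\). In the sum it
affects only the node nearest to \(t\), and the change is
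\(\log\dist(t,\mathcal Z)+O(\log N)\). This proves (\ref{eq:nodes}). Letting
\(t\) tend to a node \(x\) gives \(|\pi_{\mathcal Z}'(x)|\ge e^{-C\log^3N}\).
The second claim now follows from Lagrange's formula
\begin{equation}
r(t)=\sum_{x\in\mathcal Z}
\frac{r(x)\,\pi_{\mathcal Z}(t)}{(t-x)\,\pi_{\mathcal Z}'(x)}\enspace .
\end{equation}

\textbf{Lemma \ref{lemma:nodes} is proved.}
\end{proof}

\end{document}
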